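# OPTIMAL RATES FOR COMPUTING STATIONARY DENSITIES OF REVERSIBLE AND POSITIVE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

The look-ahead estimator of Henderson and Glynn computes a stationary density with error of order $n^{-1/2}$ from $n$ simulated states and $n$ evaluations of the transition density. We find the least worst-case mean absolute error at a point that any adaptive procedure can achieve with $n$ states and $N$ evaluations, for $n\le N\le n^2$. The transition density is assumed to lie between $1/4$ and $4$, and need not be smooth. The error is of order $n^{-1/2}$ for general chains, $N^{-1/2}$ for reversible chains, $(nN)^{-1/4}$ for positive chains (those with a nonnegative definite, possibly asymmetric, kernel), and $N^{-3/4}$ for chains with both properties. In the last case, an estimator with no tuning parameters has relative error of order $n^{-3/4}$ after $O(n)$ operations. For this estimator, the two-sided bound can be relaxed to a nowhere vanishing transition density with finite trace.

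**1. Introduction.** Suppose that a Markov chain $X=(X(t):t\ge0)$ can be simulated, and that its transition density $p$ can be evaluated. Henderson and Glynn (2001) proposed computing the stationary density $\pi$ with the look-ahead estimator

$$\pi_n(y)\triangleq\frac1n\sum_{t=0}^{n-1}p(X(t),y).$$

They showed that it converges at rate $n^{-1/2}$ in every dimension. Knowledge of $p$ is what makes this possible, and we ask how much more that knowledge is worth.

Two resources must be counted: the number $n$ of states generated, and the number $N$ of evaluations of $p$. Two properties of the chain turn out to matter. One is reversibility. The other is *positivity*, a pointwise form of the requirement that no function of the chain have negative lag-one autocorrelation. For $1/4\le p\le4$ and $n\le N\le n^2$, we prove that the minimax mean absolute error for $\pi(y)$ has the following order.

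| Class of chains | Minimax error | At $N=n$ | At $N=n^2$ |
|---|---|---|---|
| All | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Reversible | $N^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| Positive | $(nN)^{-1/4}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| Reversible and positive | $N^{-3/4}$ | $n^{-3/4}$ | $n^{-3/2}$ |

The upper and lower bounds match up to absolute constants. There are three main consequences.

(1) On its own budget $N=n$, the look-ahead estimator is rate-optimal for reversible chains, and also for positive chains.

(2) It is not rate-optimal when both properties hold. The exponent $3/4$ is then attainable in linear time, and no larger exponent is. The upper bound extends to reversible positive chains with $p>0$ and $\int p(x,x)\,dx<\infty$ (Theorem 4). These include the multidimensional example of Henderson and Glynn.

(3) Positivity alone allows evaluations to be substituted for simulation, and the error depends only on the product $nN$.

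Subsequent work on look-ahead estimators has kept the exponent $1/2$. Stachurski and Martin (2008) and Braun et al. (2012) proved global limit theorems. McKeague and Wefelmeyer (2000) and Azaïs et al. (2026) studied the variance reduction obtained by looking several steps ahead.

The closest earlier result is that of Kong et al. (2003); see also Tan (2008). When $\pi$ is known up to a constant, they evaluate $p$ at all pairs of simulated states and estimate that constant at rate $n^{-1}$. Our upper bound for reversible chains is in essence theirs. In terms of evaluations, this rate is still $N^{-1/2}$. Oates et al. (2017) and Azaïs et al. (2018) obtain fast rates for integrals under smoothness conditions.

Regarding lower bounds, Heinrich and Mathé (1993) found the Monte Carlo complexity of integral equations over smoothness classes, and the first row of our table is of this classical type. For finite chains, Lee et al. (2013) and Bressan et al. (2018) study how the cost of computing one stationary probability depends on the size and mixing time of the chain. Our access model resembles that of Bressan et al. To our knowledge, the last two rows of the table, and the lower bound in the second, are new.

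The idea behind the exponent $3/4$ is easily seen for a reversible chain on a finite state space. If $Z$ has distribution $\pi$, detailed balance shows that

$$\ell(x,Z)\triangleq p(x,Z)\,p(Z,y)/p(y,Z)$$

has mean $\pi(y)$ for *every* $x$. The choice $x=y$ gives the look-ahead summand $p(Z,y)$. We may instead combine $m$ values of $x$ with weights that sum to one. Equal weights on $m$ simulated states reduce the variance to order $m^{-1}$. Under positivity, a sequence of projections adjusts the weights so that the variance falls to order $m^{-2}$. Averaging over $m$ values of $Z$ then gives variance of order $m^{-3}$, at a cost of order $m^2$.

In §2 we define the model and state the main theorem. Upper bounds are proved in §3 for reversible chains and in §4 for positive chains. The lower bounds are in §5. We give examples in §6 and conclude in §7.

**2. Measuring the cost of computing a density.** Let $X$ have state space $S$ and transition kernel $P$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

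ASSUMPTION 1. *For a $\sigma$-finite measure $\gamma$, we have $P(x,dz)=p(x,z)\gamma(dz)$, where $p$ is jointly measurable and $0<p<\infty$. There is a stationary distribution, whose density satisfies $\pi(z)=\int\pi(x)p(x,z)\gamma(dx)<\infty$ for every $z$.*

We also write $\pi$ for the stationary distribution. Put $k(x,z)\triangleq p(x,z)/\pi(z)$ and $\kappa(x)\triangleq k(x,x)$. For every $x$,

$$\int k(x,z)\,\pi(dz)=\int k(z,x)\,\pi(dz)=1.\tag{1}$$

For signed measures, define

$$\langle\mu,\mu'\rangle\triangleq\iint k(x,z)\,\mu(dx)\mu'(dz).$$

Call the chain *reversible* if $k$ is symmetric. Call it *positive* if $\langle\mu,\mu\rangle\ge0$ for every finitely supported signed measure $\mu$.

REMARK 1. Positivity gives $0\le k(x,z)\le\kappa(x)+\kappa(z)$, and it extends to every finite signed measure with $\int\kappa\,d|\mu|<\infty$. To see this, sample $j$ points from the normalized measure $|\mu|$, attach the appropriate signs, and apply positivity to the resulting empirical measure. Take expectations and let $j\to\infty$; the diagonal terms contribute $O(1/j)$. In particular, if $\kappa$ is $\pi$-integrable, then $E_\pi h(X(0))h(X(1))\ge0$ for all bounded $h$. Conversely, this inequality implies positivity if $S$ is a metric space, $k$ is continuous, and $\pi$ has full support.

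The minimax results use the following stronger assumption.

ASSUMPTION 2. *$S=[0,1]$, $\gamma$ is Lebesgue measure, and $p$ is a jointly measurable transition density with $1/4\le p\le4$.*

Such a chain is uniformly ergodic, and $1/4\le\pi\le4$. Let $\mathcal A$ be the class of all these chains. Let $\mathcal R$ and $\mathcal P$ be its reversible and positive subclasses.

Fix $y\in S$. A *procedure* initially holds the state $y$. It may *acquire* a state, either by naming a point of $S$ or by simulating a transition from a state that it holds. It may *evaluate* $p(x,z)$ whenever it holds $x$ and $z$. Its choices may be randomized and adaptive, and all other computation is free. For a class $\mathcal C$, let

$$\mathcal E(\mathcal C;n,N)\triangleq\inf\ \sup_{p\in\mathcal C}E|\hat\pi(y)-\pi(y)|,$$

where the infimum is over procedures making at most $n$ acquisitions and $N$ evaluations. We write $a\asymp b$ if $cb\le a\le Cb$.

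THEOREM 1. *For all integers $1\le n\le N\le n^2$,*

$$\begin{aligned}
\mathcal E(\mathcal A;n,N)&\asymp n^{-1/2},&\qquad\mathcal E(\mathcal R;n,N)&\asymp N^{-1/2},\\
\mathcal E(\mathcal P;n,N)&\asymp(nN)^{-1/4},&\mathcal E(\mathcal R\cap\mathcal P;n,N)&\asymp N^{-3/4}.
\end{aligned}$$

*The upper bounds are attained with $O(N)$ arithmetic operations.*

The upper bounds are Propositions 2, 5, and 8. The lower bounds are Propositions 10, 11, 12, and 14. For the upper bounds it suffices to meet the budgets up to constant factors. Rescaling then changes only the constants, and the estimate $1$ handles bounded $n$.

REMARK 2. The interval plays no geometric role. Our procedures name points only by sampling from $\gamma$, so they work on any probability space. Such samples can also be extracted from a run, by keeping $X(t+1)$ with probability $1/(4p(X(t),X(t+1)))$. The hard examples in §5 are finite chains. They can be placed on separated cubes at the corners of $[0,1]^d$, for large $d$, where $p$ is locally constant.

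Under Assumption 2, write $\|\cdot\|_2$ for the norm in $L^2(\gamma)$, and set $f\triangleq p(\cdot,y)$ and $\theta\triangleq\pi(y)$. Since $p\ge1/4$, the operator $P$ contracts oscillations by the factor $3/4$. Hence $|P^jf-\theta|\le4(3/4)^j$, and

$$g\triangleq f+\sum_{j\ge0}\Big(P^{j+1}f-\int P^jf\,d\gamma\Big)\tag{2}$$

satisfies $|g|\le C$ and Poisson's equation $g-Pg=f-\theta$. The next result uses the approximating martingales of Henderson and Glynn (2002).

PROPOSITION 2. *Under Assumption 2, for any initial distribution and any bounded function $\hat g$,*

$$E\Big(\frac1n\sum_{t=0}^{n-1}\big[f(X(t))+P\hat g(X(t))-\hat g(X(t+1))\big]-\theta\Big)^2\le\frac C{n^2}+\frac{C\|g-\hat g\|_2^2}{n}.\tag{3}$$

*In particular, $E(\pi_n(y)-\pi(y))^2\le C/n$ for every $y$.*

PROOF. With $h=g-\hat g$, the $t$th summand minus $\theta$ equals

$$\big[g(X(t))-g(X(t+1))\big]+\big[h(X(t+1))-Ph(X(t))\big].$$

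The first brackets telescope. The second are martingale differences, each with variance at most $4\|h\|_2^2$. For the last assertion, take $\hat g=0$. □

**3. Computing densities for reversible chains.** For a reversible chain, $\pi(z)/\pi(y)=p(y,z)/p(z,y)$. Only a normalizing constant is unknown, and an estimate at $y$ gives estimates at all other points with the same relative error. Moreover, the function

$$\ell(x,z)\triangleq\frac{p(x,z)p(z,y)}{p(y,z)}=\pi(y)k(x,z)$$

costs three evaluations. Averaging it over $z$ is a case of the reciprocal importance sampling of Gelfand and Dey (1994).

ASSUMPTION 3. *Assumption 1 holds, the chain is reversible and positive, and $\tau\triangleq\int p(x,x)\gamma(dx)=\int\kappa\,d\pi$ is finite.*

By Remark 1, $\langle\cdot,\cdot\rangle$ is then a semi-inner product on the span of $\pi$ and the point masses $\delta_x$. Let $\|\cdot\|$ be its seminorm. By (1), $\langle\mu,\pi\rangle$ is the total mass of $\mu$.

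Let $\rho_0$ be a finitely supported probability measure. Let $\nu$ be either $\pi$ or a finitely supported probability measure, and put $\bar\kappa=\int\kappa\,d\nu$. For $t=1,\dots,m$, independently draw $U_t$ from $\nu$ and $V_t$ from $\kappa\nu/\bar\kappa$. Set $d_t=\delta_{U_t}-\delta_{V_t}$ and

$$\rho_t=\rho_{t-1}-\frac{\langle\rho_{t-1},d_t\rangle}{\|d_t\|^2}\,d_t,\tag{4}$$

with $0/0=0$. Our estimator is

$$\hat\pi(y)\triangleq\frac1m\sum_{t=1}^m\int\ell(x,U_t)\,\rho_{t-1}(dx).\tag{5}$$

Neither the ratio in (4) nor the law of $V_t$ changes when $k$ is replaced by $\ell$, so $\pi(y)$ is not needed to run the recursion.

Recursion (4) is a randomized Kaczmarz iteration, with sampling weights as in Strohmer and Vershynin (2009). Nonnegative definiteness leads to a gain of a similar kind in trace estimation (Meyer et al. 2021).

LEMMA 3. *Under Assumption 3,*

$$E\Big|\frac{\hat\pi(y)}{\pi(y)}-1\Big|\le\|\rho_0-\pi\|\Big(\frac{\sqrt{\bar\kappa}}{m}+\|\nu-\pi\|\Big).$$

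PROOF. Put $w_t(z)=\langle\rho_t,\delta_z\rangle$, so that $\hat\pi(y)/\pi(y)=m^{-1}\sum_tw_{t-1}(U_t)$. Since $\langle\pi,d_t\rangle=0$,

$$\|\rho_{t-1}-\pi\|^2-\|\rho_t-\pi\|^2=\frac{(w_{t-1}(U_t)-w_{t-1}(V_t))^2}{\|d_t\|^2}.\tag{6}$$

The right-hand side is symmetric in $U_t$ and $V_t$. Its conditional mean given the past is therefore

$$\iint\frac{(w_{t-1}(u)-w_{t-1}(v))^2}{\|\delta_u-\delta_v\|^2}\,\frac{\kappa(u)+\kappa(v)}{2\bar\kappa}\,\nu(du)\nu(dv)\ \ge\ \frac{\operatorname{var}_\nu w_{t-1}}{\bar\kappa}.$$

Here we used $\|\delta_u-\delta_v\|^2\le\kappa(u)+\kappa(v)$, and the fact that $w_{t-1}(u)=w_{t-1}(v)$ when $\|\delta_u-\delta_v\|=0$. Summing (6) gives

$$\sum_{t=1}^mE\operatorname{var}_\nu w_{t-1}\le\bar\kappa\,\|\rho_0-\pi\|^2.$$

Thus the martingale average $m^{-1}\sum_t[w_{t-1}(U_t)-\int w_{t-1}\,d\nu]$ has mean absolute value at most $\sqrt{\bar\kappa}\,\|\rho_0-\pi\|/m$.

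Each $\rho_t$ has total mass one, so

$$\int w_t\,d\nu-1=\langle\rho_t-\pi,\nu-\pi\rangle.$$

By (6), this is at most $\|\rho_0-\pi\|\,\|\nu-\pi\|$ in absolute value. □

Let $\nu_j$ be the empirical distribution of $X(0),\dots,X(j-1)$. Let $\lambda$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$.

THEOREM 4. *Suppose that Assumption 3 holds and $X(0)$ has distribution $\pi$. Let $n=m^2$, $\rho_0=\nu_m$, and $\nu=\nu_n$. Then $\lambda<1$, the estimator (5) requires $O(n)$ transitions, evaluations, and arithmetic operations, and*

$$E\Big|\frac{\hat\pi(y)}{\pi(y)}-1\Big|\le\frac{5\tau}{1-\lambda}\,n^{-3/4}.$$

PROOF. The sampling weights $\ell(X(t),X(t))$ cost $O(n)$. Each $\rho_t$ has at most $3m$ atoms, so each of the $m$ steps costs $O(m)$.

Since $2k(x,z)\le\kappa(x)+\kappa(z)$,

$$\iint k^2\,d\pi\,d\pi=Ek(X(0),X(1))\le\tau.$$

Thus $P$ is a self-adjoint Hilbert–Schmidt operator, and it is nonnegative definite by Remark 1. Its eigenvalue $1$ is simple because $p>0$. The remaining eigenvalues $\lambda_i$ therefore lie in $[0,\lambda]$, with $\lambda<1$. For $l\ge1$, $Ek(X(0),X(l))$ is the Hilbert–Schmidt inner product of $P$ and $P^l$, so

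$$Ek(X(0),X(l))-1=\sum_i\lambda_i^{l+1}\le\lambda^{l-1}\tau.$$

With $B=3\tau/(1-\lambda)$, it follows that

$$E\|\nu_j-\pi\|^2=\frac1{j^2}\sum_{s,t<j}\big[Ek(X(s),X(t))-1\big]\le\frac Bj.$$

Also $E\bar\kappa=\tau$. Apply Lemma 3 conditionally on the run, and then use the Cauchy–Schwarz inequality. The resulting bound is $(\sqrt{B\tau}+B)m^{-3/2}$, and $\sqrt3+3<5$. □

REMARK 3. From any initial distribution, the law of $(X(t):t\ge1)$ is absolutely continuous with respect to the stationary law. If $X(0)$ is discarded, the relative error is therefore still $O(n^{-3/4})$ in probability.

Under Assumption 2, far fewer states are needed.

PROPOSITION 5. *With $O(m)$ acquisitions and $O(m^2)$ evaluations and operations, one can achieve mean absolute error at most $Cm^{-1}$ on $\mathcal R$, and at most $Cm^{-3/2}$ on $\mathcal R\cap\mathcal P$.*

PROOF. The density $\pi(z)$ is proportional to $p(y,z)/p(z,y)\in[1/16,16]$, and $\kappa(z)\pi(z)=p(z,z)\in[1/4,4]$. Both laws can be sampled by rejection from $\gamma$. The probability that $3m$ draws need more than $Cm$ trials is exponentially small in $m$. In that event, stop and report $1$.

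On $\mathcal R$, draw $U_1,\dots,U_m,U'_1,\dots,U'_m$ independently from $\pi$, and report $m^{-2}\sum_{i,j}\ell(U_i,U'_j)$. By (1), the summands have mean $\pi(y)$ and are pairwise uncorrelated. They are bounded, so the variance is at most $Cm^{-2}$.

On $\mathcal R\cap\mathcal P$, use (5) with $\nu=\pi$, taking $\rho_0$ to be the empirical distribution of $m$ independent draws from $\pi$. Then $\bar\kappa=\tau\le4$ and $E\|\rho_0-\pi\|^2=(\tau-1)/m$. Lemma 3 gives the result. □

Taking $m$ of order $\sqrt N\le n$ gives two of the upper bounds in Theorem 1.

**4. Computing densities for positive chains.** Without reversibility, even the shape of $\pi$ is unknown. However, every row $p(x,\cdot)$ integrates to one, and so can serve as a control variate. We will need to approximate the product $\pi g$, with $g$ as in (2), by a combination of rows. Positivity guarantees a rate for this approximation.

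LEMMA 6. *For $p\in\mathcal P$ and $m\ge1$, there is a function $a$ with $\|a\|_2^2\le Cm^{1/2}$ and*

$$\Big\|\pi g+\theta p(y,\cdot)-\int a(x)p(x,\cdot)\,dx\Big\|_2^2\le Cm^{-1/2}.$$

PROOF. Let $(\cdot,\cdot)_\pi$ and $\|\cdot\|_\pi$ refer to $L^2(\pi)$, whose norm is equivalent to $\|\cdot\|_2$. The adjoint of $P$ is $P^*h(z)=\int h(x)k(x,z)\pi(dx)$. Define

$$\psi\triangleq\theta\,[k(\cdot,y)+k(y,\cdot)]+(P+P^*)g.$$

Since $f=\theta k(\cdot,y)$ and $P^*1=1$, Poisson's equation becomes

$$g=\psi-\theta k(y,\cdot)-P^*(g+\theta).\tag{7}$$

The kernel $k(x,z)+k(z,x)$ is bounded, symmetric, and nonnegative definite on finite signed measures. Apply its Cauchy–Schwarz inequality to the measures $h\,d\pi$ and $\theta\delta_y+g\,d\pi$. For every $h\in L^2(\pi)$, this gives

$$(h,\psi)_\pi^2\le C\,(h,Ph)_\pi\le C\,\|h\|_\pi\|Ph\|_\pi.\tag{8}$$

Now take $h=(I+mP^*P)^{-1}\psi$ and $b=mPh$. Then $\psi=h+P^*b$, and

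$$Q\triangleq(h,\psi)_\pi=\|h\|_\pi^2+m\|Ph\|_\pi^2\ge2\sqrt m\,\|h\|_\pi\|Ph\|_\pi.$$

By (8), $Q^2\le CQm^{-1/2}$. Hence $\|h\|_\pi^2\le Cm^{-1/2}$ and $\|b\|_\pi^2\le Cm^{1/2}$. Put $a=\pi\cdot(b-g-\theta)$. Multiplying (7) by $\pi$ shows that the function whose norm is to be bounded equals $\pi h$. □

The coefficients can be learned from a pilot simulation. We use randomly sampled rows, as in Rahimi and Recht (2008), and the energy inequality for the least-mean-squares recursion (Hassibi et al. 1996).

LEMMA 7. *For $p\in\mathcal P$, one can use $O(m)$ acquisitions and $O(m^2)$ evaluations and operations to construct bounded random functions $\hat g$ and $\hat\phi$ with*

$$E\|\hat g-g\|_2^2+E\|\hat\phi-\pi g\|_2^2\le Cm^{-1/2}.$$

*Each can be computed at a held state at cost $O(m)$, and $\int\hat\phi\,d\gamma$ is known.*

PROOF. Let $T=\lceil2\log(2m)\rceil$ and $m'=\lceil m/T\rceil$. Simulate independent runs $X_1,\dots,X_{m'}$ of length $T$, started from $\gamma$, and set

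$$\hat g(x)=f(x)+\frac1{m'}\sum_{i=1}^{m'}\big[p(x,X_i(0))-1\big]\sum_{j<T}f(X_i(j)).$$

The mean of $\hat g$ is the series (2) restricted to $j<T$. At every point, its bias is at most $C(3/4)^T\le Cm^{-1/2}$, and its variance is at most $CT^2/m'\le Cm^{-1/2}$.

Let $\pi_m$ be the look-ahead estimator from one more run, and put $G=\pi_m\hat g$. Since $\pi_m\le4$ and $|g|\le C$, Proposition 2 gives $E\|G-\pi g\|_2^2\le Cm^{-1/2}$.

Draw $x_1,\dots,x_m,z_1,\dots,z_m$ independently from $\gamma$. With $a$ as in Lemma 6, define

$$\begin{aligned}
\Phi(z)&=\big(p(y,z),\,m^{-1/2}p(x_1,z),\dots,m^{-1/2}p(x_m,z)\big),\\
\alpha^*&=\big(-\theta,\,m^{-1/2}a(x_1),\dots,m^{-1/2}a(x_m)\big).
\end{aligned}$$

The vector $\alpha^*$ is used only in the analysis. We have $|\Phi|^2\le32$ and $E|\alpha^*|^2\le Cm^{1/2}$. At each $z$, the variance of $\alpha^*\cdot\Phi(z)$ is at most $16\|a\|_2^2/m$. Lemma 6 therefore gives $E\|\pi g-\alpha^*\cdot\Phi\|_2^2\le Cm^{-1/2}$.

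Starting from $\alpha_0=0$, put

$$r_t=G(z_t)-\alpha_{t-1}\cdot\Phi(z_t),\qquad\alpha_t=\alpha_{t-1}+r_t\Phi(z_t)/32.$$

With $r^*_t=G(z_t)-\alpha^*\cdot\Phi(z_t)$, expanding the square gives

$$32\big(|\alpha_t-\alpha^*|^2-|\alpha_{t-1}-\alpha^*|^2\big)\le2r_t(r_t^*-r_t)+r_t^2=(r_t^*)^2-(r_t^*-r_t)^2.$$

Note that $r_t^*-r_t=(\alpha_{t-1}-\alpha^*)\cdot\Phi(z_t)$. Let $\hat\phi=m^{-1}\sum_{t=1}^m\alpha_{t-1}\cdot\Phi$. Summing over $t$, taking expectations, and using convexity, we obtain

$$E\|\hat\phi-\alpha^*\cdot\Phi\|_2^2\le\frac{32\,E|\alpha^*|^2}m+E\|G-\alpha^*\cdot\Phi\|_2^2\le Cm^{-1/2}.$$

This proves the error bound. Each of the $m$ steps costs $O(m)$, and every coordinate of $\Phi$ has a known integral. □

PROPOSITION 8. *Let $n$ be a multiple of $m$. With $O(n)$ acquisitions and $O(nm)$ evaluations and operations, one can achieve mean squared error at most $Cn^{-1}m^{-1/2}$ on $\mathcal P$.*

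PROOF. Construct $\hat g$ and $\hat\phi$ as in Lemma 7. Independently, simulate $X(0),\dots,X(n)$ and draw $Z_0,\dots,Z_{n-1}$ from $\gamma$. Divide the times $0,\dots,n-1$ into consecutive blocks of length $m$. Let $\pi^{[t]}$ be the look-ahead estimator built from the block containing $t$. Report

$$\int\hat\phi\,d\gamma+\frac1n\sum_{t=0}^{n-1}\Big[f(X(t))-\hat g(X(t+1))+\pi^{[t]}(Z_t)\hat g(Z_t)-\hat\phi(Z_t)\Big].$$

Each summand costs $O(m)$.

Condition on the pilot and the run. Since $\sum_t\int\pi^{[t]}\hat g\,d\gamma=\sum_tP\hat g(X(t))$, the conditional mean of the estimator is the average in (3). By Proposition 2 and Lemma 7, that average has mean squared error at most $Cn^{-1}m^{-1/2}$.

The conditional variance is at most $n^{-2}\sum_t\|\pi^{[t]}\hat g-\hat\phi\|_2^2$, and

$$\|\pi^{[t]}\hat g-\hat\phi\|_2\le4\|\hat g-g\|_2+C\|\pi^{[t]}-\pi\|_2+\|\pi g-\hat\phi\|_2.$$

Each term on the right has mean square at most $Cm^{-1/2}$. □

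Taking $m$ of order $N/n$ gives the upper bound $(nN)^{-1/4}$.

**5. Lower bounds for arbitrary procedures.** Fix $n\le N\le n^2$. For each class we construct two random chains that have different values of $\pi(y)$ but are hard to distinguish.

**5.1. Reducing to random labels.** A *model* consists of a finite set of labels, a probability $\nu$ on it with positive rational masses, a marked label $a_0$, and a possibly random matrix $q$. We require $1/4\le q\le4$ and $\sum_bq(a,b)\nu(b)=1$ for every $a$. Thus $q$ is a transition density with respect to $\nu$. Its stationary density $\pi$ will be nonrandom in all our models.

In the *label experiment*, one item has label $a_0$, and $401n$ further items have independent labels drawn from $\nu$. A strategy adaptively requests the values of $q$ at up to $401N$ pairs of items.

LEMMA 9. *Suppose that two models are reversible or positive as required by a class $\mathcal C$ in Theorem 1, and that their values of $\pi(a_0)$ differ by $\Delta$. Suppose that, for every strategy in the label experiment, the two transcript laws are within total variation distance $1/2$. Then $\mathcal E(\mathcal C;n,N)\ge\Delta/5$.*

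PROOF. Divide $[0,1]$ into $M$ equal cells, where $M$ is a common denominator for the masses in both models. Give the cell containing $y$ the label $a_0$. Label the other cells uniformly at random, subject to using each label $a$ exactly $M\nu(a)$ times in all. Let $p(x,z)$ be the value of $q$ at the labels of $x$ and $z$. Then $p\in\mathcal C$ and $\pi(y)=\pi(a_0)$.

A transition from $x$ can be simulated by naming a uniform point $z$, accepting it with probability $p(x,z)/4$, and repeating as necessary. By Markov's inequality, $n$ transitions need more than $400n$ trials with probability at most $0.01$. Outside this event, any procedure is reproduced by one that only names and evaluates, with budgets $401n$ and $401N$.

However that procedure chooses new cells, their labels are drawn without replacement. As $M\to\infty$, these draws converge in total variation to independent ones. For large $M$, the two laws of the original output are therefore within distance $0.6$. The two mean absolute errors then sum to at least $0.4\Delta$. □

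We use standard facts about the Hellinger distance $H$ (Tsybakov 2009, §2.4). It bounds total variation, and $H^2$ is subadditive over independent coordinates. Two random signs whose means lie in $[-1/2,1/2]$ and differ by $\epsilon$ satisfy $H^2\le C\epsilon^2$.

Two of our constructions need noise that leaves row sums unchanged. Append to each label an independent uniform index $i\in\{1,\dots,J\}$ and an independent fair sign $\sigma$. Using primes for the coordinates of the second label, define

$$\xi\triangleq\sigma\sigma'\xi_{ii'}.\tag{9}$$

Here $(\xi_{ii'})$ is a symmetric matrix whose entries on and above the diagonal are independent, with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. This noise has three properties.

(a) Its average over $\sigma$, or over $\sigma'$, is zero.

(b) For large $J$, all items have distinct indices with probability at least $0.99$. In that event, the values of $\xi$ at distinct unordered pairs of items are independent and have the above density.

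(c) Shifting one such value by $h$ changes its law by $H^2\le Ch^2$, since the square root of the density is Lipschitz and compactly supported.

Below, $s$ and $u$ are signs, and the marked label has $u=1$. The parameters $\epsilon$ and $\delta$ are chosen rational, within a factor of two of the stated values. The absolute constant $c_0$ is taken sufficiently small.

**5.2. General chains.** Here evaluations reveal nothing beyond the labels.

PROPOSITION 10. $\mathcal E(\mathcal A;n,N)\ge cn^{-1/2}$.

PROOF. Use labels $(s,u)$ with independent coordinates, where $Es=\epsilon$ and $Eu=0$. Put $q=1+su'/2$. The rows integrate to one, and $\pi=1+\epsilon u/2$. Compare $\epsilon=0$ with $\epsilon=c_0n^{-1/2}$. The matrix $q$ is the same in both models, and the laws of the entire label sequence satisfy $H^2\le Cc_0^2$. Apply Lemma 9. □

**5.3. Reversible chains.** We hide the normalizing constant in the noise.

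PROPOSITION 11. $\mathcal E(\mathcal R;n,N)\ge cN^{-1/2}$.

PROOF. Use labels $(u,i,\sigma)$ with $Eu=\epsilon$. Put $\beta=(1+\epsilon/2)^{-1}$ and

$$q=(1+u'/2)(\beta+\xi/4).$$

For small $\epsilon$, we have $1/4\le q\le4$. By (a), the rows integrate to one and $\pi=\beta(1+u/2)$. The kernel $k=1+\xi/(4\beta)$ is symmetric.

Compare $\epsilon=0$ with $\epsilon=c_0N^{-1/2}$, so that $\Delta\ge cN^{-1/2}$. In the event described in (b), the transcript can be generated from the signs $u$ and a list of $401N$ independent copies of $\beta+\xi/4$. Each newly requested unordered pair uses the next entry of the list. This rule is the same in both models, even for adaptive strategies. By (c), its inputs satisfy $H^2\le C(n+N)\epsilon^2\le Cc_0^2$. Apply Lemma 9. □

**5.4. Positive chains.** Symmetric noise would destroy positivity, so we use noise that is antisymmetric in $k$. Such noise leaves the symmetric part of the kernel exposed. It also reveals the ratio of the stationary densities at the two states it connects. Both quantities must therefore agree exactly in the two models.

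PROPOSITION 12. $\mathcal E(\mathcal P;n,N)\ge c(nN)^{-1/4}$.

PROOF. Let $\epsilon=c_0n^{-1/2}$ and $\delta=c_0(n/N)^{1/4}$. The two models correspond to $e=\delta\epsilon$ and $e=-\delta\epsilon$. Use labels $(s,u,i,\sigma)$ with independent coordinates, where $Es=e/\delta$ and $Eu=e$. Put $v=\delta s$ and $\omega=1-e^2$, so that $Ev=e$. Define

$$\begin{aligned}
q_0={}&1-\frac{e^2}2+\frac12\Big[\omega vv'+(\omega^{-1}-\omega)vu'-uv'+uu'\Big]-\frac{e^2}{2\omega}v'u'\\
&+\frac12\big(vu-e^2(1+\omega)\big)\big(v'u'-e^2\big),\\[4pt]
q_1={}&I(u=u')\,\frac{s-s'}2\,\Big(\frac\xi8-\frac{2e\delta}{\omega(1+eu)}\Big),
\end{aligned}$$

and let $q=q_0+q_1$. Since $|q-1-uu'/2|\le1/8+C\delta$, we have $1/4\le q\le4$.

*Row sums.* Integrating $q_0$ over the second label gives

$$1-\frac{e^2}2+\frac{ev}{2\omega}-\frac{e^4}{2\omega}=1+\frac e{2\omega}(v-e).$$

The event $u'=u$ has probability $(1+eu)/2$. By (a), $q_1$ therefore integrates to $-e(v-e)/(2\omega)$. So the rows of $q$ integrate to one.

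*Stationary density.* We claim that $\pi=\omega+eu$. This is a probability density with respect to $\nu$. Under $\pi\nu$ the coordinates remain independent, $v$ has mean $e$, and $u$ has mean $e(1+\omega)$. Integrating $q_0$ over the first label against $\pi\nu$ gives

$$1-\frac{e^2}2-\frac e2v'+\frac e2(1+\omega^{-1})u'-\frac{e^2}{2\omega}v'u'=(\omega+eu')\Big(1-\frac e{2\omega}(v'-e)\Big).$$

The same integral of $q_1$ is $(\omega+eu')\,e(v'-e)/(2\omega)$. The sum is $\omega+eu'$, as claimed. Consequently,

$$\Delta=2\delta\epsilon\ge c(nN)^{-1/4}.$$

*Positivity.* By (1), a signed measure $\mu$ of total mass $t$ satisfies

$$\langle\mu,\mu\rangle=t^2+\langle\mu-t\pi\nu,\ \mu-t\pi\nu\rangle.$$

We may thus assume that $\mu$ has mass zero. The term $q_1$ is antisymmetric, and is supported on pairs with equal values of $\pi$. It therefore contributes nothing to $\langle\mu,\mu\rangle$.

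Let $A_1,A_2,A_3$ be the $\mu$-integrals of $v,u,vu$. Because $1/\pi=(\omega-eu)/(\omega^2-e^2)$, the $\mu$-integrals of $1/\pi$, $v/\pi$, $u/\pi$, $vu/\pi$ are

$$-eA_2,\qquad\omega A_1-eA_3,\qquad\omega A_2,\qquad\omega A_3-eA_1,$$

each divided by $\omega^2-e^2$. Substituting in $q_0$ gives

$$\langle\mu,\mu\rangle\ge\tfrac12\big(A_1^2-A_1A_2+A_2^2+A_3^2\big)-C|e|\big(A_1^2+A_2^2+A_3^2\big).$$

This is nonnegative when $c_0$ is small.

*Comparison of transcripts.* The matrix $q_0$ depends on $e$ only through $e^2$, so it is the same in both models. In the event described in (b), the transcript can be generated by a common rule from the signs $(s,u)$ and two lists, one for each value of $u$. Each list holds $401N$ independent copies of $\xi/8-2e\delta/(\omega(1+eu))$. Between the models, these entries are shifted by $O(\delta^2\epsilon)$. The inputs therefore satisfy

$$H^2\le Cn\epsilon^2+CN\delta^4\epsilon^2\le Cc_0^2.$$

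Apply Lemma 9. □

**5.5. Reversible positive chains.** Neither kind of noise is now available. We instead hide the normalizing constant in the number of clusters of a random partition.

LEMMA 13. *Finitely many items receive independent uniform colors from $\{1,\dots,D\}$ or from $\{1,\dots,D+t\}$, where $1\le t\le D$. A strategy adaptively asks at most $L$ questions, each about whether two items have the same color. If $D\ge200\sqrt L$, the Kullback–Leibler divergence of the first transcript law from the second is at most $CLt^2/D^3$.*

PROOF. We may fix the strategy's randomness. We may also add questions, since this cannot decrease the divergence.

*Step 1: Limiting the constraints on each item.* Let $h=\lceil\sqrt L\rceil$. Merge items known to have equal colors into groups. The *load* of a group is the number of appearances of its members in the original questions. Certain groups will be designated *anchors*, and anchors will be known to have distinct colors.

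After each original question, take every nonanchor group whose load exceeds $h$ and compare it with all anchors. It either joins one of them or becomes a new anchor. The groups treated in this way are disjoint, and the total load is at most $2h^2$. Hence there are at most $2h$ treatments, at most $2h$ anchors, and at most $4h^2\le16L$ added questions.

A nonanchor group never has load above $2h+2$. It is therefore known to differ from at most $K\triangleq6h\le D/16$ other groups.

Given the transcript so far, the group colors are uniform over the assignments satisfying the known inequalities. By symmetry, we may fix the anchor colors to be $1,2,\dots$ without changing the law of the next answer. The nonanchor groups then form a uniformly random proper coloring of a graph, in which each vertex $v$ must also avoid a set $F_v\subseteq\{1,\dots,D\}$, and

$$\deg(v)+|F_v|\le K.$$

Call any such system *admissible*. Write $\Pr$ and $\Pr'$ for its laws with $D$ and $D+t$ colors.

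*Step 2: Comparing marginals.* Given all other vertices, $v$ is uniform on at least $D/2$ colors. Thus each color has conditional probability at most $2/D$, under either law. We claim that, in every admissible system and for every $j\le D$ outside $F_v$,

$$\min\{\Pr(v=j),\Pr{}'(v=j)\}\ge\frac1{4D},\qquad\Big|\log\frac{\Pr(v=j)}{\Pr'(v=j)}\Big|\le\eta\triangleq\frac{8t}D.\tag{10}$$

We use the recursion of Gamarnik and Katz (2012). Let $R_j$ be the probability, in the system with $v$ deleted, that none of its former neighbors $v_1,v_2,\dots$ has color $j$. Then $R_j\ge1-2K/D\ge1/2$, and

$$\Pr(v=j)=R_j\Big/\sum_{i\notin F_v}R_i.\tag{11}$$

The same statements hold with primes. This proves the first part of (10).

For the second part, use induction on the number of vertices. For $j\le D$,

$$R_j=\prod_l\big(1-\Pr\nolimits_l(v_l=j)\big),$$

where system $l$ has $v$ deleted and $j$ forbidden at $v_1,\dots,v_{l-1}$. This system is admissible, because each of those vertices has lost an edge. Its two probabilities for $v_l=j$ either both vanish or, by induction, differ by at most $2\eta/D$. Both are at most $1/2$. Hence $|\log(R_j/R'_j)|\le4K\eta/D$; if $v$ has no neighbors, the product is empty.

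In the primed version of (11), the colors up to $D$ contribute at least $D/4$ to the denominator. The other colors contribute at most $t$. The absolute logarithm in (10) is therefore at most $8K\eta/D+4t/D\le\eta$. This proves the claim.

*Step 3: Bounding the information in one answer.* Let $b$ and $b'$ be the two conditional probabilities of the answer "yes." If the answer is already known, it contributes no divergence. Otherwise, we claim that

$$\frac1{32D}\le b'\le\frac2D,\qquad|b-b'|\le\frac{68t}{D^2}.\tag{12}$$

For a comparison with an anchor, this follows from Step 2. For two nonadjacent vertices $v$ and $w$, write

$$b=\sum_j\Pr(v=j)\Pr(w=j\mid v=j),$$

and similarly for $b'$. For $j\le D$, conditioning on $v=j$ deletes $v$ and forbids $j$ at its neighbors, which leaves an admissible system. There are at least $D/2$ colors $j\le D$ outside $F_v\cup F_w$. For each, the two summands lie between $1/(16D^2)$ and $4/D^2$, and their logarithms differ by at most $2\eta$. The extra colors add at most $4t/D^2$ to $b'$. Finally, $b'\le2/D$ follows by conditioning on all vertices other than $w$. This proves (12).

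The divergence contributed by one answer is at most

$$\frac{(b-b')^2}{b'(1-b')}\le\frac{Ct^2}{D^3}.$$

The chain rule, applied to at most $17L$ questions, completes the proof. □

PROPOSITION 14. $\mathcal E(\mathcal R\cap\mathcal P;n,N)\ge cN^{-3/4}$.

PROOF. Use labels $(u,j)$ with independent coordinates, where $j$ is uniform on $\{1,\dots,D\}$ and $Eu=-2/(D+1)$. Put

$$q=(1+u'/2)\big(1+I(j=j')\big)\in[1/2,3].$$

The rows integrate to one, and

$$\pi=(1+u/2)(1+1/D),\qquad k=\frac{1+I(j=j')}{1+1/D}.$$

This kernel is symmetric and nonnegative definite.

Let $t=\lceil N^{1/4}/c_0\rceil$, and compare $D=t^2$ with $D=t^2+t$. Then $\Delta\ge\frac34t^{-3}\ge cN^{-3/4}$. Reveal all the signs $u$ to the strategy. Their laws satisfy $H^2\le Cnt^{-6}\le Cc_0^6$. Given the signs, each evaluation is equivalent to one question about equality of colors. By Lemma 13 with $L=401N$, the conditional divergence is at most $CNt^{-4}\le Cc_0^4$. Pinsker's inequality and Lemma 9 give the result. □

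This completes the proof of Theorem 1.

**6. Examples.** The first two examples illustrate our hypotheses. The third shows that the gain is specific to steady-state densities.

EXAMPLE 1. Let $X(t+1)=rX(t)+W(t+1)$ in $\mathbb R^d$, with independent standard normal innovations and $0\le r<1$. Henderson and Glynn (2001, Example 2) used this chain with $r=1/2$. Its kernel has the form $k(x,z)=a(x)a(z)\exp(r\,x\cdot z)$, so the chain is reversible and positive. Here $\tau=(1-r)^{-d}$ and $\lambda=r$. For a stationary run, Theorem 4 bounds the mean relative error by

$$5(1-r)^{-d-1}n^{-3/4}.$$

The estimator makes no use of linearity or normality. As for the look-ahead estimator, the constant depends on $d$ but the exponent does not.

EXAMPLE 2. Observe a stationary continuous-time Markov process, with generator $A$ on $L^2(\pi)$, at the epochs of an independent Poisson process of rate one. Then $P=(I-A)^{-1}$, and

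$$(h,Ph)_\pi=\|Ph\|_\pi^2-(APh,Ph)_\pi\ge0.$$

Reversibility is not needed. If $P$ has a continuous density satisfying Assumption 2, the observed chain is positive by Remark 1. Proposition 8 then gives error of order $n^{-3/4}$ from $n$ states and $n^2$ evaluations.

EXAMPLE 3. Consider the transient problem of computing the density of $X(r)$ at $y$, given $X(0)=y$, for fixed $r\ge2$. Take labels $v\in\{-1,0,1\}$, where $1$ and $-1$ each have mass $1/4+\epsilon$, and mark $v=1$. Put $q=1+vv'/2$. This model is reversible and positive, and the required density is

$$1+2^{-r}(1/2+2\epsilon)^{r-1}.$$

The matrix $q$ does not depend on $\epsilon$. The proofs of Lemma 9 and Proposition 10 thus give a lower bound $c_rn^{-1/2}$, with $c_r>0$, even when $N=n^2$. The transient look-ahead estimator is therefore rate-optimal on all four classes.

**7. Conclusions.** For transition densities between $1/4$ and $4$, we have determined the trade-off between simulated states and density evaluations on four classes of chains. At linear cost, neither reversibility nor positivity alone permits a better worst-case rate than look-ahead estimation. Together they permit the rate $n^{-3/4}$, and no better. We have not optimized constants or compared the estimators numerically.

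Some questions remain open.

(1) Does a sector condition, in place of reversibility, allow a rate faster than $N^{-1/2}$?

(2) What rate is possible when $\tau=\infty$, as for the waiting times in the M/M/1 queue?

(3) How much of Theorem 4 survives when $p$ can only be estimated without bias, as is common in data augmentation?
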